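# Two Thresholds for the Uniform-cost Inverse Anti-k-centrum Problem on Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse anti-$k$-centrum problem asks for a cheapest change of edge lengths after which a given vertex minimizes the sum of the distances to the $k$ nearest vertices. On unweighted cycles with $M$ vertices, Pham and Nguyen solved it by linear programming and gave combinatorial algorithms for special cases with $k=2,3,M$. We show that, under uniform costs, the problem changes its nature at $k=4$ and at $k=2M/3$. Let $k\ge4$ be fixed, or let $k=\kappa M$ for a fixed rational $0<\kappa<2/3$. Then the problem is P-complete, even for unary data, and the optimal cost can have $2^{\Omega(M)}$ linear pieces as a function of two edge lengths. If $k\le3$ or $k\ge2M/3$, and the bounds keep all lengths positive, there are only $2^{O(\log^3M)}$ pieces, and the problem is solvable in polylogarithmic time with quasi-polynomially many processors. For fixed $k\ge4$, the version with integer modifications is NP-hard.

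## 1. Introduction

In a location problem the network is given and a best site is sought. In an inverse location problem the site is given, and the network must be changed as cheaply as possible until that site is optimal. We first review what is known, writing $M$ for the number of vertices.

Burkard et al. [3] introduced inverse median problems. In [4] they solved the unit-cost problem with variable vertex weights on cycles in $O(M^2)$ time. For variable edge lengths, Gassner [6] gave a polynomial algorithm for the inverse $k$-centrum problem on unweighted trees. Pham and Nguyen [13] then turned to the anti-$k$-centrum objective and reduced the problem on unweighted cycles to at most two linear programs. For $k=2$ they obtained a linear-time algorithm. For $k=3$ they obtained a minimum cost flow formulation, and linear time under uniform costs. For $k=M$ they obtained quadratic time under uniform costs, if lengths are only increased or only decreased.

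Concerning lower bounds, linear programming is P-hard [5], even for nonnegative data [15]. Hence it has no efficient parallel algorithm unless P = NC. Murty [12] showed that a parametric linear program can have exponentially many pieces. Briański et al. [2] proved that integer programming is NP-hard for path-like matrices with bounded entries. These constructions design the constraint matrix. In the uniform-cost problem on a cycle, the matrix is determined by $k$ and $M$, and every cost equals 1.

We ask how far the simple structure of the cases $k=2,3,M$ extends under uniform costs. For constant $k$, it does not extend at all: from $k=4$ on, the problem is P-complete for unary data and its cost function can have exponentially many pieces. The same holds for $k=\kappa M$ with any fixed rational $0<\kappa<2/3$. The constant $2/3$ is best possible. For all $k\ge2M/3$, and positive lengths, we prove quasi-polynomial bounds on the number of pieces and on the work of a polylogarithmic-time algorithm. The separation by the number of pieces uses no complexity assumption.

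Section 2 fixes the notation, Section 3 contains the lower bounds, and Section 4 treats $k\le3$ and $k\ge2M/3$.

## 2. Preliminaries and problem formulation

Consider an unweighted cycle with vertices $v_0,\dots,v_{M-1}$ and edges $e_j=(v_{j-1},v_j)$ of length $\ell_j$. Indices are taken modulo $M$, and $2\le k\le M$. An *anti-$k$-centrum* is a point minimizing the sum of its $k$ smallest distances to vertices.

The uniform-cost inverse problem $(InvUC)$ asks for $0\le p\le\overline p$ and $0\le q\le\overline q$ minimizing $\sum_j(p_j+q_j)$ such that a prespecified vertex $v^*$ is an anti-$k$-centrum for the lengths $\ell+p-q$. We assume throughout that $\overline q_j<\ell_j$, so that lengths stay positive. The decision version asks whether a given budget suffices.

Let the lengths of one or two edges vary, and fix all other data. The number of *pieces* of the optimal cost is the least number of affine functions of these lengths such that, whenever the instance is feasible, its optimal cost equals one of them.

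*Window* $i$ is the path $v_i,\dots,v_{i+k-1}$. It has one or two middle vertices. The sum of the distances along this path from a middle vertex is
$$W_i(\ell)=\sum_{j=1}^M K(j-i)\ell_j ,$$
where $K$ is $M$-periodic, $K(h)=\min\{h,k-h\}$ for $0\le h\le k$, and $K(h)=0$ for $k\le h\le M$. With $\Delta^2f(h)=f(h-1)-2f(h)+f(h+1)$, we have
$$\Delta^2K(h)=[h\equiv0]+[h\equiv k]-[h\equiv\lfloor k/2\rfloor]-[h\equiv\lceil k/2\rceil].\tag{2.1}$$

**Lemma 2.1** (Optimality criterion [13, Corollary 4.7 and Proposition 4.12])**.** *For positive lengths, a vertex is an anti-$k$-centrum if and only if it is a middle vertex of a window minimizing $W_i$.*

Thus $(InvUC)$ splits into at most two linear programs and lies in P. After renumbering, each program has the constraints $W_i(\ell+p-q)\ge W_0(\ell+p-q)$. Counting bases shows that there are at most $2^{O(M)}$ pieces.

Our reductions produce programs of the form
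$$\min\sum_jx_j\quad\text{s.t.}\quad W_i(x)\ge b_i\ (i\in I),\qquad \underline x\le x\le\overline x.\tag{2.2}$$
Here $I\subseteq\{1,\dots,M-2\}$, all bounds lie in $[-H,H]$, and $x_1,\dots,x_{k-1}$ are fixed at 0. A variable with bounds $\pm H$ is called *free*. We always choose $H$ larger than all absolute values in the solutions that we exhibit.

**Lemma 2.2.** *Suppose that $g\in\mathbb Q^M$ satisfies $W_i(g)-W_0(g)=-b_i$ for $i\in I$, and $W_i(g)-W_0(g)>M^2H$ for $i\notin I\cup\{0\}$. Then the substitution $p=x-\underline x$ turns (2.2) into an instance of $(InvUC)$ with $\overline q=0$.*

*Proof.* Put $\ell_j=g_j+\underline x_j+G$, where the constant $G$ makes all lengths positive. Let $\overline p=\overline x-\underline x$ and $v^*=v_{\lfloor(k-1)/2\rfloor}$. Then
$$W_i(\ell+p)-W_0(\ell+p)=W_i(g)-W_0(g)+W_i(x),$$
which is positive for $i\notin I\cup\{0\}$. The vertex $v^*$ is a middle vertex of window 0, and of no other window except possibly $M-1$. Now apply Lemma 2.1. □

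## 3. Complexity results for the uniform-cost problem on cycles

**Theorem 3.1.** *Let $k\ge4$ be a fixed integer, or let $k=\kappa M$ for a fixed rational $0<\kappa<2/3$. The following hold even if lengths may only be increased.*

1. *The decision version of $(InvUC)$ is P-complete under logarithmic-space reductions, even if all data are integers written in unary.*
2. *For infinitely many $M$, there is an instance with rational data whose optimal cost has $2^{\Omega(M)}$ pieces as a function of two edge lengths. For fixed $k$, one length suffices.*

We first prove both statements for an auxiliary problem. We then simulate that problem on a cycle in two different ways.

### 3.1. Folding programs

A *folding program* is a list of instructions acting on a real *signal* $s$:

- shift$(\delta)$ replaces $s$ by $s+\delta$.
- scale$(\lambda)$, with $\lambda\ne0$, replaces $s$ by $\lambda s$. We write flip for scale$(-1)$.
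- toll$(\tau)$ charges $\tau s$ and keeps $s$.
- fold replaces $s$ by any number not exceeding $\min\{s,-3s\}$.

Let $\operatorname{val}(s_0)$ be the least total charge of an execution starting from $s_0$.

A *certificate* is a sequence of pairs $(s,\pi)$ that starts at some $(s_0,\pi_0)$, ends with $\pi=0$, and obeys the following rules. Shift, scale and toll send $(s,\pi)$ to $(s+\delta,\pi)$, $(\lambda s,\pi/\lambda)$ and $(s,\pi+\tau)$, respectively. At a fold, either $s\le0\le\pi$ and the pair is kept, or $\pi\le0\le s$ and it becomes $(-3s,-\pi/3)$.

**Lemma 3.2.** *The signals of a certificate form an optimal execution, and*
$$\operatorname{val}(s_0)=-\pi_0s_0-\sum_{\rm shifts}\pi\delta .$$

*Proof.* Let $\tilde s$ be another execution from $s_0$. Consider its charge so far, minus that of the certificate, minus $\pi(\tilde s-s)$. This quantity starts at 0 and can change only at folds.

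At a fold, $s'=\lambda s$ and $\pi=\lambda\pi'$, where $\lambda\in\{1,-3\}$ and $\pi'\ge0$. Since $\tilde s'\le\lambda\tilde s$, we get $\pi'(\tilde s'-s')\le\pi(\tilde s-s)$. So the quantity never decreases, and at the end it is the difference of the total charges.

For the formula, note that $\pi s$ grows by $\pi\delta$ at a shift and by the charge at a toll. It is otherwise unchanged, and it ends at 0. □

The next proof stores a circuit in the digits of one number, an idea of Karloff and Ruzzo [9]. Its charges add up to a quadratic function, much like the sawtooth functions of Yarotsky [16].

**Lemma 3.3.** *Deciding whether $\operatorname{val}(0)\le0$ is P-hard for programs with the following properties. The only scalings are flips. Every shift and toll has the form $2c/d$ with integers $c,d$, where $|2c|<d$ and $d$ is odd and polynomially bounded. There is a certificate with $s_0=0$ and $|s|,|\pi|\le1/6$ throughout.*

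*Proof.* **Step 1: conditional subtractions.** Take a circuit with gates $1,\dots,n$, each having at most two predecessors among the earlier gates. A gate is true if and only if none of its predecessors is true. Deciding whether gate $n$ is true is P-complete [7].

Add a gate $n+1$ whose only predecessor is $n$. Put $a_i=8\cdot17^{n+1-i}$, and start a counter $\sigma$ at $\sigma_0=\sum_j\operatorname{indeg}(j)a_j$. A *test* with amount $A$ subtracts $A$ from $\sigma$ if $\sigma\ge A$. For $i=1,\dots,n$, perform two tests, with amounts $a_i+\sum_{j:\,i\to j}a_j$ and $a_i$.

We claim that before gate $i$ is processed, $\sigma=\sum_{j\ge i}d_ja_j$, where $d_j$ is $\operatorname{indeg}(j)$ minus the number of false predecessors of $j$ below $i$. Assume this for $i$. Then $d_i$ counts the true predecessors of $i$, and $\sum_{j>i}d_ja_j\le a_i/8$.

If $d_i=0$, gate $i$ is true and nothing is subtracted. Otherwise gate $i$ is false. Every successor $j$ has $d_j\ge1$, so the first test subtracts, and the second clears what remains of $d_i$. This proves the claim.

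It follows that every test meets either $\sigma\le A/8$ or $\sigma\ge A$. After $N=2n$ tests, the counter $\sigma_N$ is 8 if gate $n$ is true, and 0 otherwise.

**Step 2: simulating a test.** For $A=8a$, use the instructions
$$\text{shift}(-3a),\ \text{toll}(a),\ \text{fold},\ \text{shift}(6a),\ \text{toll}(-2a),\ \text{fold},\ \text{flip},\ \text{shift}(-9a),\ \text{toll}(a/3).$$
Start from $(\sigma,-\eta)$, where $\eta=\sigma-\sigma_N$. Since the counter never increases, only the following two cases occur.

| | $0\le\eta\le\sigma\le a$ | $\sigma\ge\eta\ge8a$ |
|---|---|---|
| before the first fold | $(\sigma-3a,\ a-\eta)$ | $(\sigma-3a,\ a-\eta)$ |
| before the second fold | $(\sigma+3a,\ -a-\eta)$ | $(15a-3\sigma,\ (\eta-7a)/3)$ |
| at the end | $(3\sigma,\ -\eta/3)$ | $(3(\sigma-8a),\ -(\eta-8a)/3)$ |
| charge | $-9a^2$ | $8a\sigma-41a^2$ |

The sign conditions hold at both folds. If $\sigma',\eta'$ are the values after the test, then in both cases the final pair is $(3\sigma',-\eta'/3)$ and the charge is $(\sigma^2-\sigma'^2)/2-9a^2$.

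In test number $i=0,\dots,N-1$, multiply the shifts by $3^i$ and the tolls by $3^{N-i}$. The pairs $(3^i\sigma,-3^{N-i}\eta)$ then fit together and end with $\pi=0$. Put shift$(1)$, toll$(-\rho)$, shift$(\sigma_0-1)$ in front, where
$$\rho=3^N\Big(\frac{\sigma_0^2-64}{2}-9\sum_{\rm tests}a^2\Big).$$
All constants are now integers. By Lemma 3.2, $\operatorname{val}(0)=3^N(64-\sigma_N^2)/2$. This is zero if gate $n$ is true, and positive otherwise.

**Step 3: small constants.** All constants and all entries of the certificate are bounded in absolute value by $2^{O(n)}$. Let $Q=r_1\cdots r_t$ be the product of the first $t=O(n)$ odd primes, with $Q$ larger than 27 times this bound. Multiply all shifts and tolls by $2/Q$. This multiplies the certificate by $2/Q$ and the value by $4/Q^2$. In particular, $|s|,|\pi|<2/27$.

Each constant is now $2\xi/27$, where $|\xi|<1$ and $Q\xi\in\mathbb Z$. By partial fractions, $\xi\equiv\sum_in_i/r_i\pmod1$ for some integers $n_i$. Let $\xi_0=0$ and $\xi_t=\xi$. For $0<i<t$, let $\xi_i$ be the fractional part of the $i$th partial sum.

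Replace the instruction by $t$ instructions of the same kind, with constants $2(\xi_i-\xi_{i-1})/27$. These have the required form with $d=27r_i$. The intermediate pairs satisfy $|s|,|\pi|<4/27<1/6$.

Iterated addition, iterated multiplication and division of integers are computable in logarithmic space [8]. Hence so is the whole construction. □

**Lemma 3.4.** *Let $h_i=(3/16)^i$, and let $\Pi_N$ consist of the stages*
$$\text{fold},\ \text{scale}(1/4),\ \text{shift}(h_i),\ \text{toll}(-1/2)\qquad(i=1,\dots,N).$$
*Then $[-3,1]$ splits into $2^N$ intervals, on each of which there are certificates whose $\pi$-entries do not depend on $s_0$. The $2^N$ values of $\pi_0$ are distinct, and $0<\pi<1/6$ after every fold.*

*Proof.* Let each fold return $\min\{s,-3s\}$. Stage $i$ maps each of $[-3h_{i-1},0]$ and $[0,h_{i-1}]$ affinely onto $[-3h_i,h_i]$. So each of the $2^N$ sequences of branches occurs on an interval.

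Compute $\pi$ backwards from its final value 0. According to its branch, a stage applies $\pi\mapsto(\pi+\frac12)/4$ or $\pi\mapsto-3(\pi+\frac12)/4$. These maps send $(-\frac12,\frac16)$ injectively into the disjoint subintervals $(0,\frac16)$ and $(-\frac12,0)$. In both cases the entry just after the fold is $(\pi+\frac12)/4$. All claims follow. □

### 3.2. The case of fixed $k\ge4$

Consider the program
$$\min\sum_{j=0}^nx_j\quad\text{s.t.}\quad x_{j-1}+2x_j+x_{j+1}\ge b_j\ (j\in R),\qquad\underline x\le x\le\overline x,\tag{3.1}$$
where $R\subseteq\{1,\dots,n-1\}$.

**Lemma 3.5.** *For fixed $k\ge4$, program (3.1) can be written in the form (2.2) with $M=O(n)$ so that Lemma 2.2 applies. Integer data give an integer instance, and polynomially bounded data give a polynomially bounded instance.*

*Proof.* Place $x_j$ on the edge with index $e(j)=k+(k-2)\lfloor j/2\rfloor+(j\bmod2)$. Let $M=e(n)+1$, and fix the variables of all other edges at 0. The window whose first edge is $e(j-1)$ has last edge $e(j+1)$. The edge $e(j)$ is its second or its second last edge. So this window gives row $j$ of (3.1).

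Set $g_1=\dots=g_{k-1}=0$. For $i=1,\dots,M-k$ in turn, choose $g_{i+k-1}$ so that $W_i(g)$ takes the required value. Its coefficient is 1, so integrality is preserved. The recursion divides a power series by $(1-z^{\lfloor k/2\rfloor})(1-z^{\lceil k/2\rceil})/(1-z)^2$. The first $M$ coefficients of the reciprocal are $O(M)$, so the growth is polynomial. All remaining windows other than window 0 contain $e_M$, and we take $g_M$ large enough for them. □

We build (3.1) from *blocks*. Fix $x_0=s_0$. Each block $z_1,\dots,z_r$ is preceded by a variable fixed at 0, called its *joint*. One more zero follows the last block. The row at a joint reads $s+z_1\ge b$, where $s$ is the variable before the joint. Unless stated otherwise, $b=0$ and the $z_j$ are free. Inside a block, write $R_j=z_{j-1}+2z_j+z_{j+1}$, with $z_0=z_{r+1}=0$.

For $\mu,\mu'\ge0$, a block *carries* $(s,\mu)$ to $(s',\mu')$ if two conditions hold:

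- It has a feasible assignment with $s+z_1=b$ and $z_r=s'$.
- The linear form $\sum_jz_j-\mu z_1-\mu'z_r$ is a nonnegative combination of the left sides of those block constraints $R_j\ge0$ or $z_j\ge0$ that are tight at this assignment.

Suppose that successive blocks carry $(s_0,\mu_0)$ to a pair with $\mu=0$. Adding the identities shows that the assignments form an optimal solution, with
$$\sum_{j\ge1}x_j=-\mu_0s_0+\sum_{\rm joints}\mu b.\tag{3.2}$$

**Linear blocks.** For a real $\nu$, put $\omega_j=j\nu$ for even $j$ and $\omega_j=\frac12-j\nu$ for odd $j$. Then $\omega_{j-2}+2\omega_{j-1}+\omega_j=1$ and $\omega_0=0$, so
$$\sum_{j=1}^rz_j=\big(\tfrac12+\nu\big)z_1+\omega_rz_r+\sum_{j=2}^r\omega_{j-1}R_j .$$
The multipliers in this identity are nonnegative in each of three situations:

- $0\le\omega_r\le\frac12$;
- $r=4$ and $0\le\nu\le\frac16$;
- $r=1$ and $|\nu|\le\frac12$.

Block $D_r$ has the constraints $R_2,\dots,R_r\ge0$, which are tight for $z_j=(-1)^{j-1}(r+1-j)z_1/r$. In the situations above, it therefore carries $(s,\frac12+\nu)$ to $((-1)^r(s-b)/r,\ \omega_r)$. Its mirror image $U_r$, with $b=0$, carries $(s,\omega_r)$ to $((-1)^rrs,\ \frac12+\nu)$.

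For $r\equiv t\pmod2$, let $L(r,t;b)$ be $U_r$ followed by $D_t$, with right side $b$ at the joint between them. It carries
$$(s,\omega_r)\quad\text{to}\quad\big((rs-(-1)^rb)/t,\ \omega_t\big).$$

Now let $r,d$ be positive and odd, and suppose that $\mu$ and $\mu'=\mu+(r-d)/d$ lie in $[\frac13,\frac23]$. The sequence
$$L(4,2;0),\quad L(r,d;b),\quad L(2d,2r;0),\quad L(2,4;0)\tag{3.3}$$
carries $(s,\mu)$ successively to
$$\Big(2s,\frac\mu2\Big),\quad\Big(\frac{2rs+b}d,\frac{d\mu'}{2r}\Big),\quad\Big(2s+\frac br,\frac{\mu'}2\Big),\quad\Big(s+\frac b{2r},\mu'\Big).$$
All multipliers are nonnegative, because $\mu/4,\mu'/4\le\frac16$ and $0\le\frac{d\mu'}{2r}=\frac12-\frac{d(1-\mu)}{2r}\le\frac12$.

**The fold block.** Block $F$ has three variables and the constraints $R_1,R_2,z_2\ge0$. For $0\le\pi'\le\frac16$, we have
$$\sum_jz_j-\big(\tfrac12+\pi'\big)z_3-\big(\tfrac12-\pi'\big)R_2=\big(\tfrac12+\pi'\big)z_1+2\pi'z_2=\big(\tfrac12-3\pi'\big)z_1+2\pi'R_1 .$$
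If $s\le0$, use $z=(-s,0,s)$ and the middle expression. If $s\ge0$, use $z=(-s,2s,-3s)$ and the last one. Thus, with $\mu=\frac12+\pi$, block $F$ follows the certificate rule for a fold.

*Proof of Theorem 3.1 for fixed $k$.* (1) Take a program from Lemma 3.3 and append the opposite of each of its shifts. The value is unchanged, and the certificate extends with $\pi=0$. Translate the instructions as follows:

- A fold becomes $F$, and a flip becomes $D_1$.
- toll$(2c/d)$ becomes (3.3) with $r=d+2c$ and $b=0$.
- shift$(2c/d)$ becomes (3.3) with $r=d$ and $b=4c$.

These blocks carry the pairs $(s,\frac12+\pi)$ of the certificate to one another. Close with $D_2$, which for $\nu=0$ takes $\mu=\frac12$ to 0.

Only shifts contribute to (3.2). For a shift by $\delta=2c/d$, the joint with $b=4c$ has multiplier $\frac12+(\frac12-\pi)/(2d)$. It contributes $2c+\delta/2-\pi\delta$. The terms $2c+\delta/2$ cancel between opposite shifts. By Lemma 3.2, the optimum of (3.1) is $\operatorname{val}(0)$.

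The right sides are integers, and they and the optimal solution are polynomially bounded. So $H$ can be polynomially bounded too. Apply Lemmas 3.5 and 2.2, with budget $-\sum_j\underline x_j$. The construction uses the program but not its certificate, and it runs in logarithmic space.

(2) Translate stage $i$ of $\Pi_N$ into $F$ followed by $D_4$ with $b=-4h_i$, and close with $D_2$. For $0<\pi<\frac16$, this block $D_4$ carries $(s,\frac12+\pi)$ to $(s/4+h_i,4\pi)$. That is exactly the effect of the last three instructions of the stage.

By (3.2) and Lemma 3.4, the optimal cost has $2^N$ distinct slopes as a function of $s_0$. Varying $s_0$ changes only the length of one unmodifiable edge, and $M=O(N)$. □

For $k=3$, the flow formulation in [13] gives integer optimal modifications for integer data. The same blocks show that the integer problem becomes hard at $k=4$. We use the encoding by residues of Stockmeyer and Meyer [14].

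**Proposition 3.6.** *For fixed $k\ge4$, $(InvUC)$ with integer modifications and integer data written in binary is NP-hard.*

*Proof.* Start with $U_2$, omitting the row at its joint, and end with $D_2$, both with $\nu=0$. Between them use two kinds of components, each with multiplier $\frac12$ at both ends.

- For an integer $P\ge1$, take $L(2P+2,2P;0)$ followed by $L(2P,2P+2;0)$, with $\nu=1/(4P+4)$. With all rows tight, this returns its integer input $s$, and its variables are integers exactly when $P\mid s$.
- For an integer interval $J$, take three variables with $R_2\ge0$ and $z_2\in J$. Here $\sum_jz_j=(z_1+z_3+R_2)/2$. With all rows tight, the output is $s-2z_2$.

Every row has right side 0 and a positive multiplier. With $x_0=0$, it follows that $\sum_jx_j\le0$ holds exactly when all rows are tight. The first block then outputs an arbitrary even integer $s$, and the last accepts every even integer.

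Given a 3-SAT formula, assign the first odd primes to its variables. Call a variable true if its prime divides $s$. Each clause then forbids some residues modulo the product $P$ of its primes. Let $P_0$ be the least prime larger than all these products, and first test $P_0\mid s$.

To forbid the residue $2c$ modulo $P$, put $J=[c+1,c+P-1]$. Subtract $2\xi$ with $\xi\in J$, test divisibility by $P$, subtract $2\xi'$ with $\xi'\in-J$, and test divisibility by $P_0$. The first test can be passed exactly when $s\not\equiv2c\pmod P$. The second forces $\xi'=-\xi$, so $s$ is restored.

By the Chinese remainder theorem, cost 0 is attainable exactly when the formula is satisfiable, with $H$ of polynomial bit length. Lemma 3.5 completes the reduction. □

### 3.3. The case $k=\kappa M$ with $\kappa<2/3$

Given $n$, choose $M=O(n)$ such that $k=\kappa M=2m$ is even, $m>n$ and $M>3m+n$. The last condition is where $\kappa<2/3$ is needed.

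For $1\le j<n$, put a variable $y_j$ on edge $2m+j$ and a variable $z_j$ on edge $3m+j$. All other variables of (2.2) are fixed at 0. We take $I\subseteq\{a,a+m,a+2m:1\le a\le n\}$, and all $b_i=0$.

**Lemma 3.7.** *Lemma 2.2 applies. The entries of $g$ have a common denominator at most $M^2$, and numerators polynomial in $M$ and $H$.*

*Proof.* Every orbit of $i\mapsto i+m$ on $\mathbb Z_M$ contains an index outside $I\cup\{0\}$. Indeed, an orbit meeting this set contains $a+3m$ for some $0\le a\le n$. So there are integers $f_i$ that vanish on $I\cup\{0\}$, exceed $M^2H$ elsewhere, and have the same sum on every orbit.

Let $\bar f$ be their mean. Then $f-\bar f$ sums to zero on each orbit. Summing twice around each orbit gives a vector $t$ with $t_i-2t_{i+m}+t_{i+2m}=f_i-\bar f$, whose denominators divide the squared orbit length. By (2.1), $g=\Delta^2t$ satisfies $W_i(g)=f_i-\bar f$. □

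Define
$$u(a)=\sum_j(a-j)_+y_j,\qquad w(a)=\sum_j(a-j)_+z_j .$$
Thus $y_j$ and $z_j$ are the changes of slope, or *kinks*, of $u$ and $w$ at $j$. Let $\hat u,\hat w$ be the affine functions that agree with $u,w$ for $a\ge n-1$. For $1\le a\le n$, the definition of $K$ gives
$$\begin{aligned}W_a(x)&=u(a),\\ W_{a+m}(x)&=w(a)-2u(a)+\hat u(a+m),\\ W_{a+2m}(x)&=u(a)-2w(a)-\hat u(a)+\hat w(a+m).\end{aligned}$$

We impose all three rows at $a=n-1$ and at $a=n$. At these points they add up to $mX$, where $X=\sum_j(y_j+z_j)$ is the objective. Hence $X\ge0$. If $X=0$, all six rows vanish, which gives $\hat u=0$ and then $\hat w=0$. Conversely, $\hat u=\hat w=0$ implies $X=0$.

So, for solutions with $X=0$, we can impose at each point any of the conditions
$$u(a)\ge0,\qquad w(a)\ge2u(a),\qquad u(a)\ge2w(a).$$
All three together force $u(a)=w(a)=0$, and we call such a point a *pin*. The *state* at a pin is the pair $(s,h)$ of slopes of $u$ and $w$ just to its right. Here $s$ will be the signal and $h$ the remaining budget.

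Between consecutive pins we place one of the following cells. Positions are measured from the left pin, and kinks not mentioned are fixed at 0.

- **Lever.** The length is $2(r+t)$. The function $u$ has a free kink at $2r$, and $w$ has one at the midpoint. The state becomes $(-rs/t,-h)$.
- **Toll cell.** The length is 4. The function $u$ has a free kink at 2, and $w$ has free kinks at 1 and 3. We impose $w(2)\ge2u(2)$. If the new state is $(s',h')$, then $s'=-s$, $u(2)=2s$ and $w(2)=(h-h')/2$. So the condition is $h'\le h-8s$.
- **Fold cell.** The length is 4. The function $u$ has a nonnegative kink at 1 and a free kink at 3, and $w$ has a free kink at 2. We impose $u(2)\ge0$. The kink at 1 is $-(s'+3s)/2$, and $u(2)=(s-s')/2$. So the conditions are $s'\le\min\{s,-3s\}$ and $h'=-h$.

*Proof of Theorem 3.1 for $k=\kappa M$.* Two levers multiply $s$ by any positive rational and keep $h$. Scaling before and after a toll cell gives, for any rational $c>0$, an operation $T_c$ with $s'=-s$ and $h'\le h-cs$. We simulate the remaining instructions as follows:

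- toll$(\tau)$ with $|\tau|<1$ is $T_{1+\tau},T_1$.
- flip is $T_1,T_2,T_1$.
- fold is a fold cell, a lever with $r=t=1$, and a flip.
- shift$(\delta)$ is a kink of $u$ fixed at $\delta$ at a pin. To obtain integer data for $\delta=2c/d$, we scale by $d$, add $2c$, and scale back.

The first pin is at 1, with $y_1=s_0$ and $z_1=h_0$ fixed. After the last instruction we add a lever with $r=t=1$ whose $w$-kink, equal to $-2h$, must be nonpositive. This lever ends at the pin $n-1$. Both kinks there are free, so both slopes can return to zero.

A solution with $X=0$ gives an execution from $s_0$ with charge at most $h_0$. Conversely, if $\operatorname{val}(s_0)\le h_0$, the execution in a certificate gives a solution with $X=0$. Hence, for the programs of Lemmas 3.3 and 3.4,
$$X=0\text{ is attainable}\iff\operatorname{val}(s_0)\le h_0.\tag{3.4}$$

(1) Use Lemma 3.3 with $s_0=h_0=0$. Both $n$ and $H$ are polynomially bounded. Apply Lemmas 3.7 and 2.2, with budget $-\sum_j\underline x_j$. Finally, multiply all lengths, all bounds and the budget by the common denominator. All of this takes logarithmic space.

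(2) Use $\Pi_N$, with its shifts entered directly as fixed kinks. Then $M=O(N)$, and $s_0,h_0$ are offsets of two edge lengths. By Lemmas 3.2 and 3.4, the graph of val over $[-3,1]$ consists of $2^N$ segments with distinct slopes.

The program remains feasible slightly below this graph. Indeed, lowering $z_1$ by $\varepsilon$ is repaired by raising $y_{n-1}$ and $z_{n-1}$ by $m\varepsilon$. So the optimal $X$ is finite, convex and piecewise affine near the interior of each segment. By (3.4), it vanishes on the segment and is positive below it.

Each segment therefore lies in the zero line of a nonzero piece, and these pieces are distinct. The cost of the inverse problem differs from $X$ by an affine function of $(s_0,h_0)$. □

## 4. The problem with $k\le3$ or $k\ge2M/3$

### 4.1. The cases $k=2,3$

**Proposition 4.1.** *For $k\le3$, $(InvUC)$ is in NC, and its optimal cost has $M^{O(1)}$ pieces as a function of any two edge lengths.*

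*Proof.* Consider one of the linear programs. Let $T$ be the modified value of $W_0$, and let $A$ be the set of all numbers $\ell_j$, $\ell_j-\overline q_j$ and $\ell_j+\overline p_j$. Restrict each modified length to the side of $\ell_j$ on which it lies in some optimum. The cost becomes linear, so we may take an optimal vertex.

For $k=2$, all modified lengths lie in $A$. Otherwise all lengths equal to some $x\notin A$ could be moved together in both directions.

For $k=3$, the constraints compare sums of two adjacent lengths with $T$. Suppose that $T\notin A+A$. Keep the lengths in $A$, move $T$ and the lengths in $T-A$ by $\varepsilon$, and move all other lengths by $\varepsilon/2$. This preserves every tight constraint, which is impossible at a vertex. So $T\in A+A$. Likewise, if a length $x$ lay outside $A\cup(T-A)\cup\{T/2\}$, we could move the lengths equal to $x$ by $\varepsilon$ and those equal to $T-x$ by $-\varepsilon$.

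Thus there are $O(M^2)$ candidates for $T$, and then $O(M)$ candidates for each length. For fixed $T$, constraints link only adjacent edges. The optimum is therefore obtained from a $(\min,+)$ product of $M$ matrices, which is computable in NC.

When two lengths vary, all candidates are affine functions of them. The comparisons among candidates and sums of two candidates divide the plane into $M^{O(1)}$ cells. A choice of candidates that is optimal at one point of a cell stays feasible on the cell, with the same tight constraints. Hence it stays optimal. □

### 4.2. Sequences with bounded second differences

The case $k\ge2M/3$ rests on the next lemma. Its doubling step follows Lueker et al. [10], and its count of sign patterns follows Mulmuley [11]. For ordinary shortest paths with several parameters, a quasi-polynomial bound is given in [1].

**Lemma 4.2.** *Fix $D$. Consider unknowns $u_0,\dots,u_n$ with constraints $\gamma_j\le\Delta^2u_j\le\delta_j$ for $0<j<n$, where $\gamma_j\le\delta_j$ are constants. Suppose that there are also $O(n)$ bounds on single unknowns, each affine in $\theta\in\mathbb R^D$, including a lower and an upper bound for every $u_j$.*

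*Then the set of $\theta$ for which the system is solvable is described by $2^{O(\log^3n)}$ linear inequalities. These can be found in polylogarithmic time with $2^{O(\log^3n)}$ processors, up to a factor polynomial in the input length.*

*Proof.* **Step 1: the extreme dual vectors.** Let $\alpha_j$ be the largest lower bound and $\beta_j$ the smallest upper bound on $u_j$. The condition $\alpha\le\beta$ amounts to $O(n^2)$ inequalities in $\theta$. Assume that it holds.

For a vector $\varphi$ supported on $\{1,\dots,n-1\}$, put $\psi=\Delta^2\varphi$. Then $\sum_j\varphi_j\Delta^2u_j=\sum_j\psi_ju_j$. By separation, the system is solvable if and only if
$$G(\varphi)=\sum_{j=0}^n\max\{\psi_j\alpha_j,\psi_j\beta_j\}-\sum_{j=1}^{n-1}\min\{\varphi_j\gamma_j,\varphi_j\delta_j\}\ge0\quad\text{for all }\varphi .$$
The function $G$ is linear on each pointed cone obtained by prescribing the signs of all $\varphi_j$ and $\psi_j$. So it suffices to test extreme rays. Such a $\varphi$ is determined, up to a factor, by the equations $\varphi_j=0$ and $\psi_j=0$ that it satisfies.

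Let the support of $\varphi$ consist of $r$ maximal intervals, and let it contain $t$ indices with $\psi_j\ne0$. Each interval contains such an index, so $t\ge r$. The equations $\varphi_j=0$, together with the equations $\psi_j=0$ inside the support, define a space of dimension $t$.

Outside the support, $\psi_j=\varphi_{j-1}+\varphi_{j+1}$. So a further nontrivial equation can occur only at a single zero separating two intervals, and there are at most $r-1$ of these. The final dimension is 1. Hence $t=r$, and all $r-1$ equations occur.

Consequently, the graph of $\varphi$ is a chain of adjacent triangles of alternating sign. Its slope does not change where two triangles meet.

**Step 2: a path problem.** A triangle with zeros $i<j$, apex $b$ and initial absolute slope 1 has final absolute slope $\rho=(b-i)/(j-b)$. Normalize a chain to have initial absolute slope 1. Then
$$G(\varphi)=c_0+c_1+\rho_1\big(c_2+\rho_2(\cdots+\rho_rc_{r+1})\big).$$
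Here $c_1,\dots,c_r$ are the contributions of the interiors of the normalized triangles, and $c_0,c_{r+1}$ are those of the two ends for absolute slope 1. Each $c_i$ involves one $\beta_j$ with a positive coefficient or one $\alpha_j$ with a negative coefficient. It is thus a minimum of affine functions of $\theta$.

Form an acyclic digraph with a source, a sink and nodes $(j,\pm)$, where the sign is that of the triangle to start at $j$. Each triangle and each end gives parallel arcs, one for each affine function $c(\theta)$ in its minimum. Label the arc with the map $z\mapsto c(\theta)+\rho z$, taking $\rho=1$ for the ends.

There are $O(n)$ nodes and $n^{O(1)}$ arcs. The system is solvable exactly when the composed map of every source–sink path is nonnegative at $z=0$.

**Step 3: counting.** Let $E^h_{xy}(z,\theta)$ be the minimum of the maps of all paths from $x$ to $y$ with at most $2^h$ arcs. All maps increase in $z$, so
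$$E^{h+1}_{xy}(z,\theta)=\min_vE^h_{xv}\big(E^h_{vy}(z,\theta),\theta\big).\tag{4.1}$$
Only $O(\log n)$ levels are needed.

For fixed $\theta$, these functions are concave, increasing and piecewise linear in $z$. Numbers of pieces at most add under composition and under minima. So they grow by a factor $O(n)$ per level and remain $2^{O(\log^2n)}$.

For each $\theta$, list one path for every such piece. Choose the lists of level $h+1$ among concatenations of listed paths of level $h$, breaking ties in a fixed order.

Given all lists of level $h$, there are $2^{O(\log^2n)}$ candidate lines. Their slopes are constant, and their intercepts are affine in $\theta$. The new lists are determined by the order of parallel lines and by the position of each line relative to the crossing point of two others. These are the signs of $2^{O(\log^2n)}$ affine functions of $\theta$. The same holds at level 0, with single arcs as candidates.

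Now $S$ affine functions on $\mathbb R^D$ have $O(S^D)$ sign patterns. So the number of possible families of lists grows by a factor $2^{O(\log^2n)}$ per level. Taking the union of all lists, we see that each $E^h_{xy}$ is the minimum of $2^{O(\log^3n)}$ affine functions of $(z,\theta)$. The functions for the source and the sink give the required inequalities.

**Step 4: computing.** Evaluate (4.1) level by level on sets of affine functions of $(z,\theta)$. Form all compositions and remove duplicates. Keep a function only if it is somewhere strictly smaller than all the others. By Helly's theorem, this can be tested on all subsystems of at most $D+2$ strict inequalities in parallel.

The functions kept represent $E^h_{xy}$ and belong to every representation of it. By Step 3, there are $2^{O(\log^3n)}$ of them. Each is the map of a path and so has polynomial bit length. Every level therefore takes polylogarithmic time. □

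### 4.3. The case $k\ge2M/3$

**Theorem 4.3.** *Let $k\ge2M/3$, and let $\overline q_j<\ell_j$ for all $j$. The optimal cost of $(InvUC)$ has $2^{O(\log^3M)}$ pieces as a function of any two edge lengths. It can be computed in polylogarithmic time with $2^{O(\log^3M)}$ processors, up to a factor polynomial in the input length.*

*Proof.* Consider one of the linear programs. In row $i$, the coefficient of $p_j-q_j$ is $K(j-i)-K(j)$.

We first treat the edges of window 0 by the ordering argument of [4] and [13, Lemma 4.21]. The function $K$ changes by at most 1 per step. Hence the columns are entrywise nonincreasing for $1\le j\le\lfloor k/2\rfloor$, and entrywise nondecreasing for $\lfloor k/2\rfloor<j<k$.

Within either half, moving augmentation to a larger column preserves feasibility and cost. So does moving reduction to a smaller column. We may thus assume that, in each of these four ordered groups, all variables before some position are at their upper bounds and all variables after it are zero. Fix one of the $O(M^4)$ choices of positions, and call the four undetermined variables $\theta_1,\dots,\theta_4$.

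For $k\le j\le M$ the columns are nonnegative, so we may set $q_j=0$. Put
$$\theta_5=\sum_{j=k}^Mp_j,\qquad\theta_6=\sum_{j=k}^Mjp_j,\qquad u(a)=\sum_{j=k}^M(a-j)_+p_j ,$$
where $a$ runs from $k-1$ to $M+1$ in steps of $\frac12$. A sequence $u$ arises in this way from an admissible $p$ exactly when the following hold:

- $u(k-1)=u(k)=0$, and $u(a)=a\theta_5-\theta_6$ for $a=M,M+1$.
- Its second differences, with step $\frac12$, lie in $[0,\overline p_j/2]$ at the integers $k\le j\le M$ and vanish at the non-integer points.

On $k\le j\le M$, the function $j\mapsto K(j-i)$ equals an affine function plus
$$\sum_{a=k+1}^{M-1}\Delta^2K(a-i)\,(a-j)_+ .$$
By (2.1), the nonzero second differences lie in the three groups $\{i\}$, $\{i+\lfloor k/2\rfloor,\ i+\lceil k/2\rceil\}$ and $\{i+k\}$. The cyclic gaps between these groups are $\lfloor k/2\rfloor$, $\lfloor k/2\rfloor$ and $M-k$. Since $k\ge2M/3$, every gap is at least $M-k$. So the range $k<a<M$ meets at most one group.

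Moreover, $u(a)+u(a+1)=2u(a+\frac12)$ for integer $a$. Every row is therefore either an inequality in $\theta$ alone, or a bound on a single value of $u$ that is affine in $\theta$. The cost is $\theta_1+\dots+\theta_5$ plus a constant.

Add redundant constant bounds on $u$ and apply Lemma 4.2. We obtain a bounded linear program with six variables and $2^{O(\log^3M)}$ constraints. We solve all these programs by examining all their bases in parallel.

If two lengths vary, regard them as two further parameters in Lemma 4.2. Each basis gives a cost that is affine in these lengths, and there are $2^{O(\log^3M)}$ bases in total. □

By Proposition 4.1 and Theorem 4.3, part (2) of Theorem 3.1 fails for $k\le3$ and for $\kappa\ge2/3$. Part (1) fails there as well, unless every problem in P can be solved in polylogarithmic time with quasi-polynomially many processors.

## 5. Conclusions

The uniform-cost inverse anti-$k$-centrum problem on unweighted cycles has two thresholds. Among constant values of $k$, exponentially many pieces occur exactly for $k\ge4$. Among fixed rational ratios $k/M$, they occur exactly below $2/3$. In both ranges the problem is P-complete for unary data.

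These results bound the structure of the problem and its parallel complexity. They do not exclude a fast sequential algorithm for the continuous problem with $k=4$. It also remains open whether the quasi-polynomial bounds for $k\ge2M/3$ can be made polynomial, and whether the integer version is tractable in that range.
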